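# The Price of Generality in Differentially Private Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The differentially private (DP) Markov chain Monte Carlo method of Heikkilä et al. (2019) can be run on any model, because it uses the data only through likelihood ratios. We determine what this generality costs. An $\epsilon$-DP algorithm that sees only the likelihood functions of the records needs $\Theta(\log k/(\epsilon a^2))$ records to learn one of $k$ distributions to accuracy $a$. With knowledge of the sampling distributions, $O(\log k/a^2+\log k/(\epsilon a))$ records suffice. The lower bound also holds under approximate and Rényi DP. We then find, model by model, the exact error exponent of private likelihood-based tests, and attain it with Barker tests. Between nearby parameter values, the best test that uses only their likelihood ratio keeps a fraction $1-e^{-2\epsilon}$ of the information. Our bounds give a negative answer to a question of Jacobsen et al. (2026).

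## 1 Introduction

Statistical methods with differential privacy (Dwork et al., 2006) use a model in two ways:

i) General-purpose Bayesian methods evaluate the likelihood, or its gradient, at the observed records. Examples are posterior sampling (Wang et al., 2015), variational inference (Jälkö et al., 2017) and DP Markov chain Monte Carlo (MCMC) (Heikkilä et al., 2019).

ii) Optimal tests and selection procedures also compute probabilities under the model (Canonne et al., 2019; Bun et al., 2019). This takes integration over the sample space, or simulation.

Without privacy, a Bayesian gains nothing from the second kind of access, since the posterior depends on the likelihood alone. With privacy, the known results differ. Methods of type ii) often match the non-private sample size even for small $\epsilon$. Heikkilä et al., in contrast, temper the likelihood, which discards most of the information, or clip it, which changes the target. One might hope that a better acceptance test, proposal or privacy analysis would close this gap.

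We show that no algorithm of type i) can close it. In a well-specified model, a few records can carry as much evidence as all the others together, and point the other way. A private algorithm cannot detect so few records, and the likelihoods of the other records do not tell it whether they exist.

### 1.1 Our contribution

We prove matching minimax bounds for private algorithms that use only likelihoods (Theorems 1 and 2). They show that tempering to about $\epsilon N$ effective records is optimal in the worst case, and that clipping makes this rate available without any bound on the likelihood. We then give the exact rate at which such algorithms can accumulate evidence in a given model (Theorem 3), and a geometric formula for their local efficiency (Theorem 4). The full factor $1/\epsilon$ is lost in every two-point model and in the Gaussian mixture used by Heikkilä et al.

## 2 Background

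### 2.1 Differential privacy

Two datasets of size $N$ are adjacent if they differ in one record.

**Definition 1.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(\mathbf x)\in I)\le e^\epsilon\Pr(\mathcal M(\mathbf x')\in I)+\delta$ for all adjacent $\mathbf x,\mathbf x'$ and all events $I$. It is $\epsilon$-DP if this holds with $\delta=0$. It is $(\alpha,\epsilon')$-Rényi DP (RDP) if the Rényi divergence of order $\alpha>1$ between these output laws is at most $\epsilon'$ (Mironov, 2017).

Several of our lower bounds need only a weaker property. Write $\mathrm{TV}$ for total variation distance.

**Definition 2.** $\mathcal M$ is *$\gamma$-stable* if $\mathrm{TV}(\mathcal M(\mathbf x),\mathcal M(\mathbf x'))\le\gamma$ for all adjacent $\mathbf x,\mathbf x'$.

Both DP and RDP imply stability (Supplement A).

### 2.2 Barker acceptance, tempering and clipping

A *model* on $\Theta$ is a family of distributions $P_\theta$, $\theta\in\Theta$, with densities $p_\theta$ on some sample space $\mathcal X$. The records are i.i.d. from one of them. Put $r_i(\theta',\theta)=\log\{p_{\theta'}(x_i)/p_\theta(x_i)\}$, with $0/0=1$. The tempered Barker test accepts a move from $\theta$ to $\theta'$ if

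$$\tau\sum_{i=1}^N r_i(\theta',\theta)+t+V_{log}>0. \tag{1}$$

Here $t$ is the log-ratio of the prior and proposal terms, $V_{log}$ is standard logistic, and $0<\tau\le1$. We call $N_0=\tau N$ the effective sample size.

Heikkilä et al. approximate $V_{log}$ by a Gaussian of variance $C<\pi^2/3$ plus a correction. If $|\tau r_i|\le B$, then $T$ iterations of their chain are $(\alpha,2\alpha B^2T/C)$-RDP. The bound can be enforced by replacing $\tau r_i$ with $\psi(r_i)$, where

$$\psi(r)=\max\{-B,\min\{B,\tau r\}\}.$$

We write $H^2(\theta,\theta')=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2$, so that $\mathrm{TV}\le H$.

### 2.3 Generic algorithms

The *likelihood* of a record $x$ is the function $\theta\mapsto p_\theta(x)$, up to a positive constant factor.

**Definition 3.** An algorithm is *generic* if its input is the list of the $N$ likelihoods. It may depend on $\Theta$, $N$, a prior and tuning constants, but not otherwise on the model. Its privacy guarantee covers the replacement of one likelihood by any other.

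This is the likelihood principle (Birnbaum, 1962) applied record by record. It allows any number of likelihood and gradient evaluations, at any parameter values, and unlimited computation. Both DP MCMC algorithms of Heikkilä et al. are generic, as is any post-processing of their chains that makes no further use of the model.

## 3 Limits of generic private inference

We begin with the worst case over models in Section 3.1. Section 3.2 treats individual models, and Section 3.3 nearby parameter values.

### 3.1 How much tempering is necessary

For $0<R\le\infty$, call a model *$R$-bounded* if all its log-likelihood ratios lie in $[-R,R]$. Every model is $\infty$-bounded.

**Theorem 1.** *Let $\Theta=\{-1,1\}^d$, $c=\tanh(R/2)$ and $0<a\le c$. Let $\hat\theta$ be a generic $\gamma$-stable estimator that uses*

$$N\le \frac{cd}{4\gamma a^2}$$

*records. Then there are an $R$-bounded model and a true value $\theta$ for which $\mathbb E\,\mathrm{TV}(P_{\hat\theta},P_\theta)\ge a/4$ and $\Pr\{\mathrm{TV}(P_{\hat\theta},P_\theta)>a/10\}>1/10$.*

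*Proof.* A record consists of a coordinate $j\le d$, a label "weak" or "strong", and a sign $s$. Let $D=2d(a^2+c^2)$. For each $v\in\{-1,1\}^d$ define a model by

$$p^v_\theta(j,\text{weak},s)=\frac{c^2}{D}(1-asv_j)(1+as\theta_j),\qquad p^v_\theta(j,\text{strong},s)=\frac{a^2}{D}(1+csv_j)(1+cs\theta_j).$$

For fixed $j$ the four probabilities sum to

$$\frac2D\left\{c^2(1-a^2v_j\theta_j)+a^2(1+c^2v_j\theta_j)\right\}=\frac1d,$$

so these are distributions. The likelihood of a record is $1+as\theta_j$ or $1+cs\theta_j$. Each model is therefore $R$-bounded, and a generic estimator is the same randomised function of the records for every $v$.

Within one model, each coordinate in which $\theta$ and $\theta'$ differ contributes

$$\frac{ac(a+c)}{d(a^2+c^2)}\in\Big[\frac ad,\frac{5a}{4d}\Big] \tag{2}$$

to $\mathrm{TV}(P^v_\theta,P^v_{\theta'})$.

Now let the true value in model $v$ be $\theta=v$. Every weak record then has probability $c^2(1-a^2)/D$, whatever $v$ is. If $v$ and $v'$ differ in one coordinate, only strong records distinguish them, and

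$$\mathrm{TV}(P^v_v,P^{v'}_{v'})=\frac{4a^2c}{D}\le\frac{2a^2}{cd}.$$

By Proposition A.2, the two laws of $\hat\theta$ are within distance $2\gamma Na^2/(cd)\le1/2$. For uniformly random $v$, this gives $\Pr(\hat\theta_j\ne v_j)\ge1/4$ for each $j$. By (2), the expected error is at least $a/4$ for some $v$. The error never exceeds $5a/4$, and $a/10+(5a/4)/10<a/4$, which gives the second claim. ∎

The proof still applies if the estimator sees the raw records and knows the whole family of models. It only has to be ignorant of a factor of the density that does not involve $\theta$, and that cancels from every posterior.

For a matching algorithm, let $\pi$ be a prior on a countable $\Theta$ and put $\tilde\Delta(\theta',\theta)=\sum_i\psi(r_i(\theta',\theta))$. Draw $\hat\theta$ from

$$\tilde\pi(\theta)\ \propto\ \frac{\pi(\theta)}{\sum_{\theta'}\pi(\theta')\,e^{\tilde\Delta(\theta',\theta)}}. \tag{3}$$

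When no ratio is clipped, (3) is exactly the tempered posterior.

**Theorem 2.** *Sampling from (3) is generic and $4B$-DP. Suppose $\tau\le1/2$, and either $\tau\le(1-e^{-B})/2$ or the model is $R$-bounded with $\tau R\le B$. If the true value is $\theta_0$, then*

$$\mathbb E\,H^2(\hat\theta,\theta_0)\le\frac{2\{1+\log(1/\pi(\theta_0))\}}{N_0}.$$

*Proof.* Under either condition, the clipped ratio obeys the usual Hellinger bound for a tempered likelihood ratio. The details are in Supplement B. ∎

**Corollary 1.** *Let $|\Theta|=k=2^d$, $\bar R=\min\{R,1\}$ and $\epsilon\le\bar R$. Over $R$-bounded models, the minimax expected total variation error of generic $\epsilon$-DP estimators is, up to universal constants,*

$$\min\left\{\bar R,\ \sqrt{\frac{\bar R\log k}{\epsilon N}}\right\}.$$

*The same holds for $(\epsilon,\delta)$-DP with $\delta\le\epsilon$, and for estimators that are $(\alpha,\alpha\epsilon^2/2)$-RDP for all $\alpha>1$.*

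*Proof.* All these estimators are $2\epsilon$-stable, and $c\asymp\bar R$. Apply Theorem 1 with $a=\min\{c,\sqrt{cd/(8\epsilon N)}\}$. For the upper bound, use Theorem 2 with a uniform prior and $B=\epsilon/4$. Take $\tau=B/R$ if $R\le1$, and $\tau=(1-e^{-B})/2$ otherwise. This estimator meets all three privacy requirements by Proposition A.1. Finally, the error in an $R$-bounded model is always at most $c$. ∎

Thus accuracy $a$ in arbitrary models costs $\Theta(\log k/(\epsilon a^2))$ records, for $\epsilon\le1$ and small $a$. An algorithm that knows the model needs only $O(\log k/a^2+\log k/(\epsilon a))$ records to succeed with probability $9/10$ (Bun et al., 2019, Theorem 1.1). At $a=\epsilon$, the two costs are of order $\epsilon^{-3}\log k$ and $\epsilon^{-2}\log k$.

Corollary 1 also says how far DP MCMC can be improved. The best worst-case error is $\sqrt{\log k/N_0}$ with $N_0\asymp\epsilon N/\bar R$. At the same RDP level and for fixed $C$, the bound in Section 2.2 allows $T$ unclipped iterations with $N_0\asymp\epsilon N/(R\sqrt T)$. A factor of order $\sqrt T\max\{R,1\}$ can therefore be gained, and (3) gains it. The factor $\epsilon$ cannot be removed.

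### 3.2 The exact rate in a given model

Fix a model, a true value $\theta_0$, and a false value $\theta_1$ with $P_{\theta_0}\ll P_{\theta_1}$. Write $\mathbb E_0$ for expectation under $\theta_0$, and $Y_\theta=p_\theta/p_{\theta_1}$. We ask how quickly $\theta_1$ can be discarded by a procedure that is safe to use in any model.

**Definition 4.** A generic test has *level* $\beta$ if, in every model on $\Theta$, it discards $\theta_1$ with probability at most $\beta$ when $\theta_1$ is true. Its *power* is the probability of discarding $\theta_1$ in the given model when $\theta_0$ is true.

Ordinary Bayesian inference is safe in this sense. For example, test (1) moves from $\theta_1$ to $\theta'$ with probability at most $e^t\prod_iY_{\theta'}(x_i)^\tau$. It therefore has level $e^t$. A test in Definition 4 may be tuned for power in the given model, as long as it keeps its level in the others.

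Take $\lambda>0$ and finitely many weights $w_\theta\ge0$ with $\lambda+\sum_\theta w_\theta=1$. Define

$$S_{\lambda,w}=\min\Big\{e^\epsilon\lambda,\ \lambda+\sum_\theta w_\theta Y_\theta\Big\},\qquad G_\epsilon=\sup_{\lambda,w}\ \mathbb E_0\log S_{\lambda,w}. \tag{4}$$

Set $S_{\lambda,w}=\lambda$ for a likelihood that vanishes at $\theta_1$. The *Barker test based on $S$* discards $\theta_1$ if

$$\sum_{i=1}^N\log S(x_i)+\log\beta+V_{log}>0. \tag{5}$$

**Theorem 3.** *For every $\epsilon>0$ the following hold.*

1. *Let $\beta_N$ be the infimum of the levels of generic $\epsilon$-DP tests with power at least $1/2$. Then $-N^{-1}\log\beta_N\to G_\epsilon$. The limit is unchanged if only the tests (5) with $S=S_{\lambda,w}$ are allowed.*
2. *If $\epsilon\le1$ and $\beta\le1/8$, the least $N$ for which a generic $\epsilon$-DP test has level $\beta$ and power at least $1-\beta$ satisfies*
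$$\frac{\log(1/\beta)}{2G_\epsilon}\le N\le\left\lceil\frac{18\log(1/\beta)}{G_\epsilon}\right\rceil.$$
3. *Every generic $(1-e^{-\epsilon})$-stable test of level $\beta$ has power at most $\beta+NG_\epsilon+\sqrt{NG_\epsilon/2}$.*
4. *Let $U\ge0$ be the output of a generic $\epsilon$-DP algorithm whose mean under $\theta_1$ is at most $1$ in every model. Then $\mathbb E_0\log U\le NG_\epsilon$.*

*Proof.* The dual of (4) yields a second model, obtained by reweighting the sample space and adding one outcome. Apart from occurrences of that outcome, data from $\theta_1$ in the second model resemble data from $\theta_0$ in the first. Supplement C gives the construction and the four bounds. ∎

The dual problem is useful in its own right.

**Lemma 1.** *We have*

$$G_\epsilon=\min\Big\{-\mathbb E_0\log(g+e^{-\epsilon}m):\ g,m\ge0,\ \ \mathbb E_0[g+m]=1,\ \ \sup_\theta\mathbb E_0[gY_\theta]\le1\Big\},$$

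*where $g,m$ are functions on $\mathcal X$. Some minimiser is bounded and satisfies $g+e^{-\epsilon}m\ge e^{-\epsilon}$.*

*Proof.* See Supplement C. ∎

Taking $m=1-g$ and using concavity of the logarithm gives

$$0\le g\le1,\quad \sup_\theta\mathbb E_0[gY_\theta]\le1\quad\Longrightarrow\quad G_\epsilon\le\epsilon\,(1-\mathbb E_0g). \tag{6}$$

An accept-reject test such as (1) uses only the ratios between two parameter values. It is thus a generic test on $\{\theta_0,\theta_1\}$. Write $G^{\rm pair}_\epsilon\le G_\epsilon$ for the rate on this two-point space.

**Corollary 2.** *For every pair $P_{\theta_0}\ll P_{\theta_1}$,*

$$\tfrac12(1-e^{-\epsilon/2})\,H^2(\theta_0,\theta_1)\ \le\ G^{\rm pair}_\epsilon\ \le\ 9\epsilon\,H^2(\theta_0,\theta_1).$$

*Proof.* See Supplement D. ∎

Non-private testing takes $\Theta(1/H^2)$ records. For $\epsilon\le1$, a test that uses only this ratio therefore pays the factor $1/\epsilon$ on *every* pair, however small its log-ratios happen to be.

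Jacobsen et al. (2026, Section 2.4) ask whether a distribution-independent private e-variable can match their optimal rate when $\epsilon=o(1)$. We take this to mean an output $U$ as in part 4, computed from the likelihood ratios alone. The answer is then no. For Bernoulli means $(1\pm\epsilon/5)/2$ with $\epsilon\le1$, the log-ratio has range at most $\epsilon$, so their optimal rate is the Kullback–Leibler (KL) divergence, of order $\epsilon^2$. Part 4 and Corollary 2 limit $U$ to a rate of order $\epsilon^3$.

### 3.3 Local efficiency

Without privacy, the exponent in part 1 is $\mathrm{KL}(P_{\theta_0}\|P_{\theta_1})$. The ratio $G_\epsilon/\mathrm{KL}$ is therefore the fraction of the sample that a generic algorithm can use.

Let $\mathcal X$ be finite and $p_{\theta_0}>0$. Suppose that $\theta_1=\theta_1(u)$ approaches $\theta_0$ with score $\xi\ne0$, meaning that $p_{\theta_1}/p_{\theta_0}=1+u\xi+o(u)$ as $u\downarrow0$. Let $\mathcal K$ be the closed convex cone in $L^2(P_{\theta_0})$ generated by the functions $p_\theta/p_{\theta_0}-1$.

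**Theorem 4.** *For fixed $\epsilon>0$, as $u\downarrow0$,*

$$\frac{G_\epsilon}{\mathrm{KL}(P_{\theta_0}\|P_{\theta_1})}\to1-e^{-2\epsilon}\,\frac{\operatorname{dist}(-\xi,\mathcal K)^2}{\|\xi\|^2},\qquad \frac{G^{\rm pair}_\epsilon}{\mathrm{KL}(P_{\theta_0}\|P_{\theta_1})}\to1-e^{-2\epsilon}.$$

*Proof.* The projection of $-\xi$ on $\mathcal K$ gives the weights in (4), and the residual gives $g$ in Lemma 1. See Supplement E. ∎

A test built for the given model has efficiency $1$ here, because the log-ratio eventually has range below $\epsilon$. A generic test has efficiency $1$ exactly when $-\xi\in\mathcal K$, that is, when mixtures of the model extend beyond $\theta_0$ in the direction away from $\theta_1$. A test that compares only the two values always falls short. At $\epsilon=0.1$ it keeps about 18% of the information.

## 4 Examples

**Gaussian mixture.** Heikkilä et al. illustrate their method on the model

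$$x\sim\tfrac12\mathcal N(\theta^{(1)},2)+\tfrac12\mathcal N(\theta^{(1)}+\theta^{(2)},2),\qquad\theta\in\mathbb R^2.$$

Put $y=x/\sqrt2$. Let $\theta_0$ give $y\sim\mathcal N(0,1)$, and let $\theta_1$ give $y\sim\frac12\mathcal N(-u,1)+\frac12\mathcal N(u,1)$.

**Proposition 1.** *For $0<\epsilon,u\le1$ we have $G_\epsilon\asymp\epsilon u^4$.*

*Proof.* The ratio $Y=Y_{\theta_0}=e^{u^2/2}/\cosh(uy)$ is a positive mixture of indicators of centred intervals. Among unit-variance Gaussians, the centred one gives each such interval the most mass. Hence $\mathbb E_0Y_\theta=\mathbb E_\theta Y\le\mathbb E_0Y$ for all $\theta\in\mathbb R^2$. In particular $\mathbb E_0Y\ge1$, and (6) applies with $g=1/\mathbb E_0Y$. Since $1/\cosh z\le1-z^2/2+z^4/4$,

$$G_\epsilon\le\epsilon\log\mathbb E_0Y\le\epsilon\left\{\frac{u^2}2+\log\Big(1-\frac{u^2}2+\frac{3u^4}4\Big)\right\}\le\frac34\epsilon u^4.$$

Conversely, the two means of $\cos y$ differ by $e^{-1/2}(1-\cos u)$. Thus $H^2\ge\mathrm{TV}^2\gtrsim u^4$, and Corollary 2 applies. ∎

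The smallest separation that a generic test can rule out is therefore of order $(\epsilon N)^{-1/4}$, even if it evaluates the likelihood on all of $\mathbb R^2$. By part 3 of Theorem 3, this limit also applies to a whole DP MCMC run with a comparable RDP guarantee. With knowledge of the model, thresholding $\sum_i\cos y_i$ plus Laplace noise handles separations of order $N^{-1/4}+(\epsilon N)^{-1/2}$.

**Linear regression.** The loss also occurs at interior points of regular models. Let a record be $(z,y)$ with $y\mid z\sim\mathcal N(\theta z,1)$ and $\theta\in\mathbb R$. Suppose $\Pr(z>t)=t^{-\kappa}$ for $t\ge1$, where $\kappa>2$. The likelihood is log-concave and the Fisher information is finite. Take $\theta_1=0$ and $\theta_0=u$.

**Proposition 2.** *As $u\downarrow0$, uniformly in $\epsilon$,*

$$G_\epsilon=O_\kappa\Big(\epsilon\,\big(u\sqrt{\log(1/u)}\big)^{\kappa/(\kappa-1)}\Big).$$

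*Proof.* See Supplement F. ∎

At $\epsilon=u$, a noisy count of the positive responses needs $O(u^{-2})$ records. A generic test with the same error probabilities, in the sense of Definition 4, needs at least $u^{-2-1/(\kappa-1)}$ up to logarithmic factors.

## 5 Related work

The closest results concern two known distributions. Canonne et al. (2019) characterise the private sample complexity up to constants, using a clamped likelihood ratio related to the robust test of Huber (1965). One of their examples combines frequent weak evidence with rare strong evidence, as Theorem 1 does. They also note the bound $O(1/(\epsilon H^2))$ from sample-and-aggregate (Nissim et al., 2007). Corollary 2 shows that generic tests on two points can never beat this bound.

Jacobsen et al. (2026) find the exact rate of private e-values for a known pair. Their clipping interval is calibrated by integrating over the model. They also propose a distribution-independent truncated and scaled likelihood ratio, which is optimal up to constants for $\epsilon=\Theta(1)$. On two points, our statistic (4) is also a truncated and rescaled likelihood ratio. Our converse follows both papers in passing through an intermediate distribution. The new step is to realise the competing law inside a second model with the same likelihoods, and to optimise over all such models.

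Lemma 1 is a private analogue of the duality between e-variables and reverse information projections (Grünwald et al., 2024; Larsson et al., 2025). The first-order condition used in Supplement C also comes from that theory. Theorem 1 applies the private Assouad method (see Acharya et al., 2021). The sampler (3) combines the exponential mechanism (McSherry and Talwar, 2007) with the idea of aggregating bounded pairwise comparisons, due to Baraud et al. (2017) and Baraud (2024). We include it to show that Theorem 1 is tight.

Other private samplers include those of Yıldırım and Ermiş (2019), Räisä et al. (2021) and Zhang and Zhang (2023). With their tuning constants fixed, all are generic. Wang et al. (2015) and Foulds et al. (2016) quantify the inefficiency of one particular mechanism, a draw from a tempered posterior. Bertazzi et al. (2025) show that a private chain cannot stay close to a non-private posterior on all datasets. Our bounds concern statistical accuracy on well-specified data, and cover all generic algorithms. They are consistent with the asymptotic efficiency result of Smith (2011), which concerns asymptotically normal estimators under a fixed data distribution.

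## 6 Discussion

A factor of the density that is free of $\theta$ has no effect on the posterior. Under privacy, knowing that factor can be worth a factor $1/\epsilon$ in sample size. To beat our bounds, a private sampler must use more of the model than its likelihood, for instance by simulating records from it.

Our results have three limitations. The sampler (3) sums over $\Theta$, and we do not show that a fast Markov chain attains its accuracy. The exact exponent is for pure DP, while for approximate and Rényi DP we have only the constant-error bound in part 3 of Theorem 3. Theorem 4 is proved only for finite sample spaces.

# Supplement

## A Standard results

**Proposition A.1.** *An $(\epsilon,\delta)$-DP algorithm is $(1-e^{-\epsilon}+\delta)$-stable. An $(\alpha,\epsilon')$-RDP algorithm is $\sqrt{\epsilon'/2}$-stable. An $\epsilon$-DP algorithm is $(\alpha,\alpha\epsilon^2/2)$-RDP for all $\alpha>1$.*

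*Proof.* If $q,q'$ are the probabilities of an event on adjacent datasets, then $q-q'\le q-e^{-\epsilon}(q-\delta)\le1-e^{-\epsilon}+\delta$. The second claim is Pinsker's inequality, since KL divergence is at most any Rényi divergence of order above $1$. The third is due to Bun and Steinke (2016). ∎

**Proposition A.2.** *If $\mathcal M$ is $\gamma$-stable, its output laws under $P^N$ and $Q^N$ are within total variation distance $\gamma N\,\mathrm{TV}(P,Q)$.*

*Proof.* Couple each pair of records maximally. The two datasets differ in $N\,\mathrm{TV}(P,Q)$ places on average, and each difference adds at most $\gamma$. ∎

**Proposition A.3** (Fan, 1953). *Let $\mathcal D$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal W$ be a convex set. Suppose $\Lambda:\mathcal D\times\mathcal W\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second. Then $\min_{\mathcal D}\sup_{\mathcal W}\Lambda=\sup_{\mathcal W}\min_{\mathcal D}\Lambda$.*

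## B Proof of Theorem 2

Let $W(\theta)$ be the denominator in (3). Replacing a record changes each $\tilde\Delta$ by at most $2B$. It therefore changes each $W(\theta)$, and the normalising constant of (3), by a factor of at most $e^{2B}$. This proves privacy.

For $y\ge0$ and $\tau\le1/2$, concavity gives $y^\tau\le1-2\tau+2\tau\sqrt y$. Also $e^{\psi(\log y)}\le\max\{e^{-B},y^\tau\}$. Under the first condition of the theorem $e^{-B}\le1-2\tau$, and under the second no clipping occurs. In both cases,

$$\mathbb E_0\,e^{\psi(r_i(\theta,\theta_0))}\le1-2\tau+2\tau\int\sqrt{p_\theta p_{\theta_0}}=1-\tau H^2(\theta,\theta_0). \tag{7}$$

Let $A=\{\theta:H^2(\theta,\theta_0)\ge t\}$, and define

$$Z_A=\frac1{\pi(\theta_0)}\sum_{\theta\in A}\pi(\theta)e^{\tilde\Delta(\theta,\theta_0)}.$$

Define $Z_\Theta$ in the same way. By (7), $\mathbb E_0Z_A\le e^{-N_0t}/\pi(\theta_0)$ and $\mathbb E_0Z_\Theta\le1/\pi(\theta_0)$.

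The unnormalised weight of $\theta_0$ in (3) is $1/Z_\Theta$. Since $\tilde\Delta$ is antisymmetric, $W(\theta)\ge\pi(\theta_0)e^{-\tilde\Delta(\theta,\theta_0)}$, so the unnormalised weight of $A$ is at most $Z_A$. Hence $\tilde\pi(A)\le\min\{1,Z_AZ_\Theta\}\le\sqrt{Z_AZ_\Theta}$. By Cauchy–Schwarz,

$$\Pr\{H^2(\hat\theta,\theta_0)\ge t\}\le\min\{1,\ e^{-N_0t/2}/\pi(\theta_0)\}.$$

Integrating over $t>0$ completes the proof. ∎

## C Proofs of Lemma 1 and Theorem 3

Throughout this section, $z=g+e^{-\epsilon}m$ and $G=G_\epsilon$.

### C.1 Proof of Lemma 1

For feasible $(g,m)$ and any $(\lambda,w)$ in (4),

$$\mathbb E_0[zS_{\lambda,w}]\le\mathbb E_0\Big[g\Big(\lambda+\sum_\theta w_\theta Y_\theta\Big)+\lambda m\Big]\le\lambda+\sum_\theta w_\theta=1.$$

Jensen's inequality gives $\mathbb E_0\log S_{\lambda,w}\le-\mathbb E_0\log z$. It remains to find a feasible pair with $-\mathbb E_0\log z\le G$.

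Let $\mathcal D$ consist of the nonnegative pairs $(g,m)$ with $e^{-\epsilon}\le z\le e^\epsilon$. This set is bounded, closed and convex in $L^2(P_{\theta_0})^2$, so it is weakly compact. For $\lambda\ge0$ and finitely many multipliers $w_{\theta,n}\ge0$, where $n\in\mathbb N$, put

$$F=\sum_{\theta,n}w_{\theta,n}\min\{Y_\theta,n\},\qquad \omega=\lambda+\sum_{\theta,n}w_{\theta,n},$$

$$\Lambda=\mathbb E_0\big[-\log z+(\lambda+F)g+\lambda m\big]-\omega.$$

The function $\Lambda$ is affine in the multipliers. It is convex and norm-continuous on $\mathcal D$, hence weakly lower semicontinuous. So Proposition A.3 applies.

Fix the multipliers and let $S=\min\{e^\epsilon\lambda,\lambda+F\}$. Given a function $z$ with values in $[e^{-\epsilon},e^\epsilon]$, take $(g,m)=(z,0)$ where $\lambda+F\le e^\epsilon\lambda$, and $(g,m)=(0,e^\epsilon z)$ elsewhere. Then $\Lambda=\mathbb E_0[-\log z+zS]-\omega$. There are two cases.

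- If $e^\epsilon\lambda\le\omega$, take $z=1$. Then $\Lambda\le0\le G$.
- Otherwise $0<\lambda\le\omega<e^\epsilon\lambda$, and $z=\omega/S$ lies in $[e^{-\epsilon},e^\epsilon]$. Then $\Lambda=\mathbb E_0\log(S/\omega)\le G$, because $S/\omega$ is at most a statistic of the form (4).

Hence some $(g,m)\in\mathcal D$ has $\Lambda\le G$ for all multipliers. Zero multipliers give $-\mathbb E_0\log z\le G$. Sending one multiplier at a time to infinity gives $\mathbb E_0[g+m]\le1$ and $\mathbb E_0[g\min\{Y_\theta,n\}]\le1$. Monotone convergence removes the truncation at $n$. Finally, add a nonnegative constant to $m$ so that $\mathbb E_0[g+m]=1$. This can only increase $z$. ∎

### C.2 The second model

Take the minimiser from Lemma 1. Let $h=g\,p_{\theta_0}/p_{\theta_1}$, with $h=0$ where either density vanishes. On $\mathcal X\cup\{\bot\}$ define

$$p'_\theta(x)=h(x)p_\theta(x),\qquad p'_\theta(\bot)=1-\mathbb E_0[gY_\theta].$$

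Since $\int hp_\theta=\mathbb E_0[gY_\theta]\le1$, this is a model on $\Theta$. Each record $x$ with $h(x)>0$ has the same likelihood in both models.

Under $\theta_1$, the new model has law $P'_{\theta_1}=gP_{\theta_0}+(\mathbb E_0m)\delta_\bot$. We can sample it by drawing $x$ from $Q=(g+m)P_{\theta_0}$ and replacing $x$ by $\bot$ with probability $m(x)/(g(x)+m(x))$.

Let $U\ge0$ be the output of a generic $\epsilon$-DP algorithm. Replacing $j$ records multiplies its mean by at least $e^{-\epsilon j}$. Summing over the set $J$ of replaced records gives

$$\mathbb E'_{\theta_1}U\ \ge\ \sum_J\mathbb E_0\Big[U\prod_{i\notin J}g(x_i)\prod_{i\in J}e^{-\epsilon}m(x_i)\Big]=\mathbb E_0\Big[U\prod_{i=1}^Nz(x_i)\Big]. \tag{8}$$

### C.3 Converse bounds

*Part 4.* The left side of (8) is at most $1$. Jensen's inequality gives $\mathbb E_0\log U-NG\le0$.

*Part 1.* Let $U$ be the indicator that $\theta_1$ is discarded, and fix $\eta>0$. By the law of large numbers, $\prod_iz(x_i)\ge e^{-N(G+\eta)}$ with probability $1-o(1)$. Then (8) gives $\beta_N\ge(1/2-o(1))e^{-N(G+\eta)}$.

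*Part 2.* Apply part 4 to $U=(1+\beta^{-1}\mathbf 1\{\theta_1\text{ is discarded}\})/2$. For $\beta\le1/8$ this gives

$$NG\ge(1-\beta)\log(1/\beta)-\log2\ge\tfrac12\log(1/\beta).$$

*Part 3.* Since $g+m\ge z$, we have $\mathrm{KL}(P_{\theta_0}\|Q)\le G$. By Pinsker's inequality, $\mathrm{TV}(P_{\theta_0}^N,Q^N)\le\sqrt{NG/2}$. Also,

$$G\ge\mathbb E_0[1-z]=(1-e^{-\epsilon})\,\mathbb E_0m=(1-e^{-\epsilon})\,\mathrm{TV}(Q,P'_{\theta_1}).$$

By Proposition A.2, changing the law of the records from $Q$ to $P'_{\theta_1}$ changes the probability of discarding $\theta_1$ by at most $NG$. Under $P'_{\theta_1}$ that probability is at most $\beta$.

### C.4 Achievability

Let $\sigma(y)=1/(1+e^{-y})$. Test (5) discards $\theta_1$ with probability

$$\sigma\Big(\sum_i\log S(x_i)+\log\beta\Big)\le\beta\prod_iS(x_i).$$

It therefore has level $\beta$ if $S$ has mean at most $1$ under $\theta_1$ in every model. Both $\log\sigma$ and $\log(1-\sigma)$ are $1$-Lipschitz, so the test is $\epsilon$-DP if $\sup S/\inf S\le e^\epsilon$. Every $S_{\lambda,w}$ has both properties, as does any convex combination of $S_{\lambda,w}$ with the constant $1$.

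*Part 1.* The case $G=0$ is trivial. For $0<G'<G$, choose $S=S_{\lambda,w}$ with $\mathbb E_0\log S>G'$, and take $\beta=e^{-NG'}$. The power tends to $1$ by the law of large numbers.

*Part 2.* We may assume $G>0$. Choose $S=S_{\lambda,w}$ with $\mathbb E_0\log S\ge0.96\,G$. Then $e^{-\epsilon}<\lambda\le1$, so $|\log S|\le\epsilon\le1$.

Let $\eta\in[0,1]$ maximise $\mathbb E_0\log S'$, where $S'=(1-\eta)S+\eta$. The maximum is positive, so $\eta<1$. The right derivative at $\eta$ gives $\mathbb E_0[(1-S)/S']\le0$. Multiplying by $1-\eta$ gives $\mathbb E_0[1/S']\le1$.

Put $f=\log S'$ and $\mu=\mathbb E_0f\ge0.96\,G$. The function

$$\chi(y)=e^{-y}-1+y=y^2\int_0^1(1-t)e^{-ty}\,dt$$

satisfies $\chi(y/2)\le(\sqrt e/4)\chi(y)$ for $y\le1$. We also have $\mathbb E_0\chi(f)\le\mu$. Therefore

$$\mathbb E_0e^{-f/2}=1-\frac\mu2+\mathbb E_0\chi(f/2)\le1-\Big(\frac12-\frac{\sqrt e}4\Big)\mu\le1-\frac G{12}.$$

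Since $1-\sigma(y)\le e^{-y/2}$, the test based on $S'$ keeps $\theta_1$ with probability at most $\beta^{-1/2}e^{-NG/12}$. This is at most $\beta$ once $N\ge18\log(1/\beta)/G$. ∎

For countable $\Theta$, the exponent in part 1 needs no tuning of $S$ to the model. Enumerate the statistics (4) with rational coefficients as $S_1,S_2,\dots$, and replace $\prod_iS(x_i)$ by $\sum_j2^{-j}\prod_iS_j(x_i)$. Privacy and level are unchanged, and the fixed weights $2^{-j}$ do not affect the exponent.

## D Proof of Corollary 2

Write $Y=Y_{\theta_0}$, and $\mathbb E_1$ for expectation under $\theta_1$.

For the lower bound, take $B=\epsilon/2$, $\tau=(1-e^{-B})/2$, $\lambda=e^{-B}$ and $w_{\theta_0}=w_{\theta_1}=\tau$. Then

$$S_{\lambda,w}=\min\{e^B,\ 1-\tau+\tau Y\}\ge e^{\psi(\log Y)}.$$

Since $\psi$ is odd, Jensen's inequality and (7) give

$$\mathbb E_0\psi(\log Y)\ge-\log\mathbb E_0e^{\psi(-\log Y)}\ge\tau H^2.$$

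For the upper bound, split $H^2=\mathbb E_1(\sqrt Y-1)^2$ into its part $A$ on $\{Y\le4\}$ and its part $A'$ on $\{Y>4\}$. For all $y\ge0$,

$$y^2\mathbf 1\{y\le4\}\le2y-1+9(\sqrt y-1)^2\mathbf 1\{y\le4\}.$$

Thus $\mathbb E_0[Y\mathbf 1\{Y\le4\}]\le1+9A$, and $g=\mathbf 1\{Y\le4\}/(1+9A)$ satisfies the conditions of (6) on the two-point space. Since $y\le4(\sqrt y-1)^2$ for $y>4$,

$$1-\mathbb E_0g\le9A+P_{\theta_0}(Y>4)\le9A+4A'\le9H^2.\qquad∎$$

## E Proof of Theorem 4

Norms and inner products are those of $L^2(P_{\theta_0})$. Write $p_{\theta_1}/p_{\theta_0}=1+u\xi_u$, so that $\xi_u\to\xi$ and $\mathbb E_0\xi_u=0$. If $f_u\to f$ and $\mathbb E_0f_u=0$, then finiteness of $\mathcal X$ gives

$$-\mathbb E_0\log(1+uf_u)=\tfrac12u^2\|f\|^2+o(u^2). \tag{9}$$

In particular, the KL divergence is $\frac12u^2\|\xi\|^2+o(u^2)$.

Let $\zeta$ be the projection of $-\xi$ on $\mathcal K$, and let $n=-\xi-\zeta$. Then $\|n\|=\operatorname{dist}(-\xi,\mathcal K)$, $\mathbb E_0n=0$ and $\langle n,\xi\rangle=-\|n\|^2$. Also $\langle n,f\rangle\le0$ for every $f\in\mathcal K$. Put $q=e^{-\epsilon}$.

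*Upper bound.* Take $g=(1+u\xi_u)(1+uqn)$, which is positive for small $u$. For every $\theta$,

$$\mathbb E_0[gY_\theta]=1+uq\,\langle n,\ p_\theta/p_{\theta_0}-1\rangle\le1.$$

Let $m$ be the constant $1-\mathbb E_0g=u^2q\|n\|^2+o(u^2)$. It is nonnegative by the case $\theta=\theta_1$. Lemma 1 and (9) give

$$G_\epsilon\le-\mathbb E_0\log g-qm+o(u^2)=\tfrac12u^2\big(\|\xi\|^2-q^2\|n\|^2\big)+o(u^2).$$

*Lower bound.* Fix $\lambda\in(q,1)$ and finitely many $v_\theta\ge0$. Put $f=\sum_\theta v_\theta(p_\theta/p_{\theta_0}-1)$. In (4), give weight $uv_\theta$ to each $\theta$, and the remaining weight $1-\lambda-u\sum_\theta v_\theta$ to $\theta_0$. For small $u$ these weights are nonnegative, and

$$\lambda+\sum_\theta w_\theta Y_\theta=\frac{1+u(\lambda\xi_u+f)}{1+u\xi_u}<e^\epsilon\lambda.$$

By (9),

$$G_\epsilon\ge\tfrac12u^2\big(\|\xi\|^2-\|\lambda\xi+f\|^2\big)+o(u^2).$$

Divide by $u^2$ and let $u\downarrow0$. Then let $f\to\lambda\zeta$, so that $\lambda\xi+f\to-\lambda n$. Finally let $\lambda\downarrow q$. The result matches the upper bound.

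For $G_\epsilon^{\rm pair}$, use $f=0$ in the lower bound and $n=-\xi$ in the upper bound. The constraint at $\theta_0$ holds with equality. The constraint at $\theta_1$ holds for small $u$, because then $\langle\xi,\xi_u\rangle>0$. ∎

## F Proof of Proposition 2

Here $z$ denotes the covariate. Let $K=2\sqrt{\log(1/u)}$, and take $u$ small enough that $K\ge1$ and $3uK\le1$. Let

$$A=\{y-uz\le K,\ \ uzK\le1/3\}.$$

Since $Y_\theta=\exp(\theta zy-\theta^2z^2/2)$,

$$\mathbb E_0[\mathbf 1_AY_\theta\mid z]=\mathbf 1\{uzK\le1/3\}\,e^{uzv}\,\Phi(K-v),\qquad v=\theta z,$$

where $\Phi$ is the standard normal distribution function.

This expression is at most $1$ for $v\le0$, and at most $1+2uzv$ for $0<v\le K$. For $v>K$, the bound $\Phi(K-v)\le\frac12e^{-(v-K)^2/2}$ shows that it is either zero or at most

$$\tfrac12\exp\{uzK+(uz)^2/2\}\le\tfrac12e^{1/3+1/18}<\tfrac34.$$

Since $z\ge1$, it follows that $\mathbb E_0[\mathbf 1_AY_\theta]\le1$ unless $0<\theta\le K$. In that range,

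$$\mathbb E_0[\mathbf 1_AY_\theta]\le1+2u\theta\,\mathbb Ez^2-\tfrac14(\theta/K)^\kappa\le1+\eta,$$

where maximising over $\theta$ gives $\eta=O_\kappa\big((uK)^{\kappa/(\kappa-1)}\big)$.

Apply (6) with $g=\mathbf 1_A/(1+\eta)$. This yields

$$G_\epsilon\le\epsilon\big\{\eta+\Phi(-K)+(3uK)^\kappa\big\}.$$

We have $\Phi(-K)\le u^2$ and $\kappa/(\kappa-1)<2<\kappa$. The sum in braces is therefore $O_\kappa\big((uK)^{\kappa/(\kappa-1)}\big)$. ∎
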